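# Convex sweeping process with retraction along homothetic truncation: a sharp log-log condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C(t)$ be a moving closed convex set in a Hilbert space, admitting a right-continuous selection of bounded variation. We truncate $C(t)$ by a sufficiently large ball and shrink it towards the selection in the ratio $1-\varepsilon$. We assume only that the excess of the shrunk set over the later sets is controlled by a measure of mass at most $M(\varepsilon)$, with $M$ non-increasing. If $\int_0^1\log\log(e+M(\varepsilon))\,d\varepsilon<\infty$, the catching-up algorithm converges uniformly to the unique variational solution of the sweeping process, which has bounded 2-variation. When $M$ is bounded this is the usual BV solution, and Thibault's theorem on bounded truncated retraction is recovered. In infinite dimension the integral condition on $M$ cannot be weakened. For sets of uniformly bounded dimension it can be dropped.

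*Mathematics Subject Classification.* Primary 34A60, 34G25; Secondary 49J53, 47J20.

*Keywords and phrases.* Sweeping process, Truncated retraction, Homothety, Catching-up algorithm, Young integral, Lipschitz selection, Log-log condition.

## 1 Introduction

Let $H$ be a real Hilbert space, $I=[T_0,T]$, and let $C:I\rightrightarrows H$ have nonempty closed convex values. The sweeping process of J.J. Moreau [15, 16] describes a point which stays in $C(t)$ and moves only when it is pushed:
$$du\in -N\big(C(t);u(t)\big),\qquad u(t)\in C(t),\qquad u(T_0)=u_0\in C(T_0).\tag{1.1}$$
Moreau discovered that only the inward motion of the set matters. If the excess of $C(s)$ over $C(t)$ is at most $\mu(]s,t])$ for $s\le t$, where $\mu$ is a Radon measure, then his catching-up algorithm converges to the unique solution of bounded variation [16].

This assumption excludes a rotating half-space. Following work of Tolstonogov [21] and of Colombo, Henrion, Hoang and Mordukhovich [3] on absolutely continuous data, L. Thibault [20, Theorem 4.1] proved that it suffices to have
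$$\operatorname{exc}\big(C(s)\cap\rho\mathbb B,\,C(t)\big)\le\mu(]s,t])\quad\text{for all }s\le t\text{ in }I,\tag{1.2}$$
provided all the iterated projections of $u_0$ lie in a ball $\rho_0\mathbb B$ with $\rho_0<\rho$. For prox-regular sets, bounded truncated variation was then treated by Nacry and Thibault [18], and bounded retraction by Recupero [19].

Two ways of going beyond bounded retraction are relevant here. The first is to assume an interior ball or an interior cone, so that continuity of $C(\cdot)$ is enough; see Monteiro Marques [14], Colombo and Monteiro Marques [4], Recupero and Stra [22], and also [8]. The second, which is the closest to the present work, comes from parabolic variational inequalities. Fukao and Kenmochi [7] (see also [10]) obtain unique weak solutions when the convex constraint coincides, up to affine maps arbitrarily close to the identity, with constraints that move regularly. The idea of absorbing irregularity in a small homothety is taken from there.

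The aim of this paper is to weaken (1.2) by a second truncation, which removes a layer along the boundary of the set. Given a right-continuous selection $z$ of $C$ with bounded variation, we only ask, for each $\varepsilon\in\,]0,1[$, for a positive Radon measure $\mu_\varepsilon$ such that
$$\operatorname{exc}\big((1-\varepsilon)(C(s)\cap\rho\mathbb B)+\varepsilon z(s),\,C(t)\big)\le\mu_\varepsilon(]s,t])\quad\text{for all }s\le t\text{ in }I.\tag{1.3}$$
No interior point and no regular approximating family is assumed. The difficulty is that (1.3) cannot be iterated along a fine partition, since a factor $1-\varepsilon$ is lost at each step.

We keep Thibault's bound on the iterated projections, which is automatic when $\rho$ is large enough. Suppose that $\mu_\varepsilon(I)\le M(\varepsilon)$, where $M\ge1$ is non-increasing. In infinite dimension we determine exactly what such a majorant guarantees.

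- It guarantees a solution of bounded variation if and only if $M$ is bounded. This case contains [20, Theorem 4.1].
- It guarantees convergence of the catching-up algorithm, or the existence of a unique variational solution (Definition 2.2), if and only if
$$\int_0^1\log\log\big(e+M(\varepsilon)\big)\,d\varepsilon<+\infty.\tag{1.4}$$

Thus the bound on the retraction may grow like $\exp\exp(\varepsilon^{-\alpha})$ for any $\alpha<1$, but not for $\alpha=1$. If the dimensions of the sets $C(t)$ are uniformly bounded, the second conclusion holds without any growth condition. The existence theorem covers moving sets with empty interior whose truncated excesses have unbounded sums of $p$-th powers for every $p$, and for which no selection of bounded variation starts near $u_0$ (Proposition 5.1).

Condition (1.4) has the form of Levinson's condition in complex analysis [13], and we exploit it through the level sets of $M$, as Domar did in that setting [5].

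Section 2 contains the preliminaries and the concept of solution. Section 3 derives the basic estimates from a selection property. That property and the existence theorem are proved in Section 4. Section 5 deals with optimality.

## 2 Young integral and retraction along homothetic truncation

Throughout, $C:I\rightrightarrows H$ has nonempty closed convex values and $u_0\in C(T_0)$. We write $\mathbb B$ for the closed unit ball, $\|\cdot\|_\infty$ for the supremum norm and $\lambda$ for the Lebesgue measure. Radon measures on $I$ are finite.

### 2.1 Normal cone and catching-up algorithm

For a closed convex set $S$ and $x\in S$, put $N(S;x)=\{\zeta:\langle\zeta,x'-x\rangle\le0\ \forall x'\in S\}$. The projection $\operatorname{proj}_S$ is nonexpansive, and for $x\in S$
$$x=\operatorname{proj}_S(y)\iff y-x\in N(S;x).\tag{2.1}$$

A *partition* of $I$ is a finite set $P=\{T_0=t_0<\dots<t_n=T\}$. Its *cells* are the intervals $[t_{j-1},t_j[$. The *catching-up approximation* $u_P$ is constant on each cell, with
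$$u_P(t_0)=u_0,\qquad u_P(t_j)=\operatorname{proj}_{C(t_j)}\big(u_P(t_{j-1})\big).$$
Limits in $P$ are taken along the set of partitions directed by inclusion, as in [16].

**Lemma 2.1** *For any positive Radon measure $\mu$ on $I$ and any $\delta>0$, there is a partition with at most $2+\mu(I)/\delta$ points such that $\mu(]a,b[)\le\delta$ for each of its cells $[a,b[$.*

**Proof.** Given $t_j<T$, let $t_{j+1}$ be the least $t>t_j$ with $\mu(]t_j,t])\ge\delta$, or $T$ if there is none. ∎

### 2.2 Young integral

For $p\ge1$ put
$$V_p(f;s,t):=\sup\Big(\sum_j\|f(t_j)-f(t_{j-1})\|^p\Big)^{1/p},$$
the supremum being over the partitions of $[s,t]$. We write $V_p(f)$ when $[s,t]$ is the whole domain of $f$. If $V_p(f)<\infty$, then $f$ is bounded and has left limits $f(t^-)$. For $p'>p$,
$$V_{p'}(f)^{p'}\le(2\|f\|_\infty)^{p'-p}\,V_p(f)^p.\tag{2.2}$$

The next lemma is due to Young [23]. We include the argument because our mappings may have common jumps.

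**Lemma 2.2** *Let $p,q\ge1$ with $1/p+1/q>1$, and let $w,y:[s,t]\to H$ be right-continuous with $V_q(w)$ and $V_p(y)$ finite. Then the sums*
$$S_P(w,y):=\sum_{j}\langle w(t_j),y(t_j)-y(t_{j-1})\rangle$$
*over the partitions $P$ of $[s,t]$ have a limit $\int_{]s,t]}\langle w,dy\rangle$, and*
$$\Big|\int_{]s,t]}\langle w-w(s),dy\rangle\Big|\le c_{p,q}V_q(w)V_p(y),\qquad c_{p,q}:=1+\sum_{n\ge1}n^{-1/p-1/q}.\tag{2.3}$$
*If $y$ has bounded variation, the limit is the integral with respect to the differential measure $dy$.*

**Proof.** Let $P$ have $n\ge2$ cells. Deleting an interior point $t_j$ changes $S_P(w,y)$ by $\langle w(t_{j+1})-w(t_j),y(t_j)-y(t_{j-1})\rangle$. By the inequality of arithmetic and geometric means, for some $j$ this has modulus at most $(n-1)^{-1/p-1/q}V_q(w)V_p(y)$. Deleting the points one by one gives the bound (2.3) for every sum $S_P(w-w(s),y)$.

If $w$ is a right-continuous step mapping, the sums converge because $y$ has left limits. In general $w$ is the uniform limit of step mappings $w_n$ obtained by freezing $w$ at the left ends of the cells of suitable partitions, and $V_q(w_n)\le V_q(w)$. Take $q'>q$ with $1/p+1/q'>1$. By (2.2) and the bound just proved, $S_P(w_n,y)\to S_P(w,y)$ uniformly in $P$. Hence the limit exists.

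The last assertion follows from the right continuity of $w$ and dominated convergence. ∎

### 2.3 Retraction along homothetic truncation

Put $\operatorname{exc}(S,S')=\sup_{x\in S}d(x,S')$, with the value $0$ if $S=\emptyset$. For $\rho\in\,]0,+\infty]$ put $\operatorname{exc}_\rho(S,S')=\operatorname{exc}(S\cap\rho\mathbb B,S')$, where $\rho\mathbb B=H$ if $\rho=+\infty$.

We call *center* of $C$ any right-continuous selection $z:I\to H$ of $C$ with bounded variation. Its variation measure is denoted by $|dz|$. The *homothetic truncations* of $C$ with respect to $z$ are the sets
$$C_{\rho,\varepsilon}(t):=(1-\varepsilon)\big(C(t)\cap\rho\mathbb B\big)+\varepsilon z(t)\subset C(t).$$
So (1.3) reads $\operatorname{exc}(C_{\rho,\varepsilon}(s),C(t))\le\mu_\varepsilon(]s,t])$.

A center bounds the catching-up approximations. Indeed,
$$\|u_P(t_j)-z(t_j)\|\le\|u_P(t_{j-1})-z(t_{j-1})\|+\|z(t_j)-z(t_{j-1})\|,$$
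and therefore
$$\|u_P\|_\infty\le\|u_0-z(T_0)\|+V_1(z)+\|z\|_\infty\quad\text{for every }P.\tag{2.4}$$

We now check that (1.3) contains the setting of [20].

**Lemma 2.3** *Let $E:I\rightrightarrows H$ have nonempty closed convex values, with $\operatorname{exc}_\rho(E(t),E(t'))\le\mu(]t,t'])$ for $t\le t'$ and some positive Radon measure $\mu$. Let $s<b$ in $I$, and let $x\in E(s)$ satisfy $\kappa:=\|x\|+\mu(]s,b[)\le\rho$. Then $E$ has a selection $w$ on $[s,b[$ with $w(s)=x$ and $\|w(t')-w(t)\|\le\mu(]t,t'])$ for $t\le t'$.*

**Proof.** For a finite set $A\subset[s,b[$ containing $s$, consider the mappings $w:[s,b[\,\to\kappa\mathbb B$ that meet the requirements on $A$. Successive projections of $x$ on the sets $E(t)$, $t\in A$, show that such mappings exist. They form a closed subset of $(\kappa\mathbb B)^{[s,b[}$, which is compact for the product of the weak topologies. These subsets have the finite intersection property, so they have a common point. ∎

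**Proposition 2.1** *Assume (1.2) and $\sup_{t\in I}d(0,C(t))<\rho$. Then $C$ has a center with values in $\rho\mathbb B$. For any such center, (1.3) holds with $\mu_\varepsilon=\mu$.*

**Proof.** Choose a real $\delta>0$ with $\sup_td(0,C(t))+\delta\le\rho$, and a partition as in Lemma 2.1. On each cell $[a,b[$, let $z$ be the selection of Lemma 2.3 issued from $\operatorname{proj}_{C(a)}(0)$. Put $z(T)=\operatorname{proj}_{C(T)}(0)$. This is a center with values in $\rho\mathbb B$. For any such center, $C_{\rho,\varepsilon}(s)\subset C(s)\cap\rho\mathbb B$. ∎

### 2.4 Concept of solution

**Definition 2.1** A *BV solution* of (1.1) is a right-continuous selection $u$ of $C$ with bounded variation such that $u(T_0)=u_0$ and $du=v\,\nu$, where $\nu$ is a positive Radon measure, $v\in L^1_\nu(I,H)$, and $v(t)\in-N(C(t);u(t))$ for $\nu$-a.e. $t$.

This is Moreau's notion. Under (1.2), and for mappings with values in $\rho\mathbb B$, it agrees with the one used by Thibault [20, Corollary 3.2].

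BV solutions need not exist under (1.3) and (1.4), as Section 5 shows. We therefore test the inclusion against selections of $C$. Formulations of this kind are classical; see Brézis [1], Krejčí and Laurençot [12], and, for BV trajectories, Garrido and Vilches [9]. Young integration has been applied to perturbed sweeping processes in [2].

**Definition 2.2** A mapping $y:I\to H$ is *dissipative* if it is right-continuous, $V_2(y)<\infty$, and
$$\tfrac12\|y(t)\|^2-\tfrac12\|y(s)\|^2\le\int_{]s,t]}\langle w,dy\rangle\tag{2.5}$$
whenever $s<t$ and $w$ is a right-continuous selection of $C$ on $[s,t]$ with $V_q(w)<\infty$ for some $q<2$.

A *variational solution* of (1.1) is a dissipative mapping $u$ such that $u(T_0)=u_0$ and
$$u(t)=\operatorname{proj}_{C(t)}\big(u(t^-)\big)\quad\text{for all }t\in\,]T_0,T].\tag{2.6}$$

In particular, a variational solution is a selection of $C$.

## 3 Basic properties of solutions

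**Proposition 3.1** *Every catching-up approximation is dissipative. Every BV solution is a variational solution.*

**Proof.** Let $w$ be as in Definition 2.2, and put $u_j=u_P(t_j)$. For $t_j\in P\,\cap\,]s,t]$, (2.1) gives
$$\tfrac12\|u_j\|^2-\tfrac12\|u_{j-1}\|^2\le\langle u_j,u_j-u_{j-1}\rangle\le\langle w(t_j),u_j-u_{j-1}\rangle.$$
Summing over $j$ yields (2.5) for $u_P$.

Let $u$ be a BV solution. The first inequality above holds for any two vectors, so
$$\tfrac12\|u(t)\|^2-\tfrac12\|u(s)\|^2\le\int_{]s,t]}\langle u,du\rangle.$$
Since $\langle u,v\rangle\le\langle w,v\rangle$ holds $\nu$-a.e., (2.5) follows. If $u(t)\ne u(t^-)$, then $t$ is an atom of $\nu$, and $u(t^-)-u(t)\in N(C(t);u(t))$. This gives (2.6). ∎

In the rest of this section, $z$ is a center, $\rho\in\,]0,+\infty]$, and the following *selection property* is assumed.

**(S)** For all $r\in[0,\rho[$ and $\eta\in\,]0,1[$, there are $\varepsilon\in\,]0,\eta]$, a partition $Q$ and a positive Radon measure $\nu$ on $I$ with the following property. For every cell $[a,b[$ of $Q$, every $s\in[a,b[$ and every $x\in C(s)\cap r\mathbb B$, there is a selection $w$ of $C$ on $[s,b[$ such that
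$$w(s)=(1-\varepsilon)x+\varepsilon z(s),\qquad\|w(t')-w(t)\|^{3/2}\le\nu(]t,t'])\quad(s\le t\le t'<b).\tag{3.1}$$

Such a $w$ is right-continuous, and $V_{3/2}(w;s,t)\le\nu(]s,t])^{2/3}$. The partition $Q$ may be replaced by any refinement, and (S) passes to compact subintervals of $I$.

**Proposition 3.2** *Under (S), a variational solution $u$ with bounded variation and $\|u\|_\infty<\rho$ is a BV solution.*

**Proof.** Write $du=v\,|du|$. At the atoms of $|du|$, the inclusion $v(t)\in-N(C(t);u(t))$ follows from (2.6). By the differentiation theorem of Moreau and Valadier [17] (see [20, (2.11)]), $|du|$-almost every other point $t$ satisfies $t<T$ and
$$v(t)=\lim_{\tau\downarrow t}\frac{u(\tau)-u(t)}{|du|(]t,\tau])},$$
with positive denominators.

Fix such a $t$, and fix $x\in C(t)$ with $\|x\|<\rho$. For a given $\eta$, let $w$ be the selection provided by (S) with $w(t)=(1-\varepsilon)x+\varepsilon z(t)$. For $\tau>t$ near $t$, (2.5) and (3.1) give
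$$\tfrac12\langle u(\tau)+u(t),u(\tau)-u(t)\rangle\le\langle w(t),u(\tau)-u(t)\rangle+\nu(]t,\tau])^{2/3}\,|du|(]t,\tau]).$$
Divide by $|du|(]t,\tau])$, let $\tau\downarrow t$, and then let $\eta\downarrow0$. We obtain $\langle v(t),x-u(t)\rangle\ge0$. This holds for all $x\in C(t)$ near $u(t)$, hence for all $x\in C(t)$ by convexity. ∎

The next lemma replaces the bound on the variation used in [16, 20]. For $r\in[0,\rho[$ put
$$R:=r+\|z\|_\infty,\qquad\Gamma:=R^2+6R\,V_1(z),\qquad c:=c_{2,3/2}.$$

**Lemma 3.1** *Assume (S), and let $r\in[0,\rho[$ and $\eta\in\,]0,1/2]$. There is a partition $Q(r,\eta)$ with the following property. Let $y$ be dissipative with $\|y\|_\infty\le r$. Let $[s_i,t_i]$ be finitely many non-overlapping intervals, each contained in a cell of $Q(r,\eta)$, and let $x_i\in C(s_i)\cap r\mathbb B$. Then*
$$\sum_i\big(\|y(t_i)-x_i\|^2-\|y(s_i)-x_i\|^2\big)\le\eta\big(2\Gamma+4cV_2(y)\big).\tag{3.2}$$

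**Proof.** Take $\varepsilon,Q,\nu$ from (S). By Lemma 2.1, refine $Q$ to a partition $Q(r,\eta)$ all of whose cells satisfy
$$\nu(]a,b[)^{1/3}\,\nu(I)\le\eta^2.\tag{3.3}$$

For $s<t$ put $\Delta(h):=\|y(t)-h\|^2-\|y(s)-h\|^2$. This is an affine function of $h\in H$, and (2.5) can be written as
$$\Delta(w(s))\le2\int_{]s,t]}\langle w-w(s),dy\rangle.\tag{3.4}$$

First take $w=z$. For a partition $(\tau_j)$ of $[s,t]$, summation by parts gives
$$\sum_j\langle z(\tau_j)-z(s),y(\tau_j)-y(\tau_{j-1})\rangle=\sum_j\langle z(\tau_j)-z(\tau_{j-1}),y(t)-y(\tau_{j-1})\rangle\le2r\,|dz|(]s,t]).$$
Hence $\Delta(z(s))\le4R\,|dz|(]s,t])$. Define
$$G(t):=6R\,|dz|(]T_0,t])-\|y(t)-z(t)\|^2.$$
The numbers $\|y(t)-z(t)\|^2$ and $\|y(t)-z(s)\|^2$ differ by at most $2R\,|dz|(]s,t])$. Therefore
$$G(t)-G(s)\ge4R\,|dz|(]s,t])-\Delta(z(s))\ge\max\{0,-\Delta(z(s))\}.\tag{3.5}$$
So $G$ is non-decreasing, and $G(T)-G(T_0)\le\Gamma$.

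Now let $[s,t]$ lie in a cell, let $x\in C(s)\cap r\mathbb B$, and take $w$ as in (3.1). By (3.4) and (2.3),
$$(1-\varepsilon)\Delta(x)+\varepsilon\Delta(z(s))\le2c\,\nu(]s,t])^{2/3}\,V_2(y;s,t).$$
Using (3.5) and $\varepsilon\le\eta\le1/2$, we get
$$\Delta(x)\le2\eta\big(G(t)-G(s)\big)+4c\,\nu(]s,t])^{2/3}\,V_2(y;s,t).$$

Add these inequalities over the intervals $[s_i,t_i]$. We have $\sum_iV_2(y;s_i,t_i)^2\le V_2(y)^2$, and $\sum_i\nu(]s_i,t_i])^{4/3}\le\eta^2$ by (3.3). The Cauchy–Schwarz inequality then gives (3.2). ∎

**Proposition 3.3** *Assume (S), and let $r\in[0,\rho[$ and $\eta\in\,]0,1/2]$. Let $y_1,y_2$ be dissipative, with $\|y_i\|_\infty\le r$ and $y_i(T_0)\in C(T_0)$. Suppose that both satisfy the equality in (2.6) at the points of $Q(r,\eta)\setminus\{T_0\}$. Then*
$$\|y_1-y_2\|_\infty^2\le\|y_1(T_0)-y_2(T_0)\|^2+8\eta\big(\Gamma+cV_2(y_1)+cV_2(y_2)\big).\tag{3.6}$$
*In particular, the distance between two variational solutions with values in $r\mathbb B$ is non-increasing.*

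**Proof.** Put $\Phi=\|y_1-y_2\|^2$. For a cell $[a,b[$ of $Q(r,\eta)$ and $\tau\in[a,b[$, put $\Delta_i(h)=\|y_i(\tau)-h\|^2-\|y_i(a)-h\|^2$. Expanding the squares gives
$$\begin{aligned}\Phi(\tau)-\Phi(a)&=\Delta_1(y_2(a))+\Delta_2(y_1(a))-2\langle y_1(\tau)-y_1(a),y_2(\tau)-y_2(a)\rangle\\&\le\sum_{i,j=1}^2\Delta_i(y_j(a)).\end{aligned}$$
Here $y_j(a)\in C(a)\cap r\mathbb B$. Choose one point $\tau_k$ in each cell $[a_k,b_k[$. Four applications of Lemma 3.1 give
$$\sum_k\big(\Phi(\tau_k)-\Phi(a_k)\big)\le8\eta\big(\Gamma+cV_2(y_1)+cV_2(y_2)\big).$$

Fix $t\in I$. Take $\tau_k=a_k$ if $a_k>t$, take $\tau_k=t$ if $t\in[a_k,b_k[$, and let $\tau_k\uparrow b_k$ if $b_k\le t$. Since projections are nonexpansive, $\Phi(b_k)\le\Phi(b_k^-)$. The limit of the left side is therefore at least $\Phi(t)-\Phi(T_0)$, which proves (3.6).

For variational solutions, apply (3.6) on an arbitrary compact subinterval and let $\eta\downarrow0$. ∎

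## 4 Existence theorem

We first derive (S) from (1.3) in three situations. In the three proofs, $r\in[0,\rho[$ and $\eta\in\,]0,1[$ are fixed, and
$$R:=r+\|z\|_\infty,\qquad D(t):=C(t)-z(t),\qquad\sigma_\varepsilon:=\mu_\varepsilon+|dz|.$$
Each $D(t)$ contains $0$. By (1.3), for $t\le t'$,
$$d\big((1-\varepsilon)v,D(t')\big)\le\sigma_\varepsilon(]t,t'])\quad\text{whenever }v\in D(t)\text{ and }\|v+z(t)\|\le\rho.\tag{4.1}$$

To obtain the inequality in (3.1), it is enough to find positive Radon measures $\nu_1,\nu_2$, independent of $s$ and $x$, such that
$$\|w(t')-w(t)\|\le\nu_1(]t,t'])^{2/3}+\nu_2(]t,t']).\tag{4.2}$$
One then takes $\nu=\sqrt2\,(\nu_1+\nu_2(I)^{1/2}\nu_2)$.

In the first situation, each instant is reached through a chain of partitions whose scales decrease doubly exponentially. The homothety is used only once per scale.

**Proposition 4.1** *Assume (1.3) with $\mu_\varepsilon(I)\le M(\varepsilon)$, where $M:\,]0,1[\,\to[0,+\infty[$ is non-increasing and satisfies (1.4). Then (S) holds.*

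**Proof. Step 1. Choice of the scales.** For $k\ge1$ put
$$\delta_k:=\exp\big(-(5/4)^k\big),\qquad m_k:=\lambda\big(\{\varepsilon:M(\varepsilon)>\delta_k^{-1/10}\}\big),\qquad\varepsilon_k:=m_k+2^{-k}.$$
The inequality $M(\varepsilon)>\delta_k^{-1/10}$ implies
$$k\log(5/4)\le\log\log(e+M(\varepsilon))+\log10.$$
Counting such $k$ and integrating in $\varepsilon$, we see from (1.4) that $\sum_km_k<\infty$. Hence $\sum_k\varepsilon_k<\infty$.

Fix $k_0$ so large that $\delta_{k+1}\le\delta_k/2$ for $k\ge k_0$, and
$$\sum_{k\ge k_0}\varepsilon_k\le\eta,\qquad r+\delta_{k_0}+\sum_{k\ge k_0}(R\varepsilon_k+\delta_k)\le\rho.\tag{4.3}$$
From now on $k\ge k_0$. Since $\varepsilon_k>m_k$ and $M$ is non-increasing, $M(\varepsilon_k)\le\delta_k^{-1/10}$.

Apply Lemma 2.1 to $\sigma_{\varepsilon_j}$ and $\delta_j$ for $k_0\le j\le k$, and let $P_k$ be the union of the resulting partitions. Then $P_k\subset P_{k+1}$, and $\sigma_{\varepsilon_k}(]a,b[)\le\delta_k$ for each cell of $P_k$. Moreover $\#P_k\le Kk\,\delta_k^{-11/10}$ for a constant $K$. As $\delta_{k+1}=\delta_k^{5/4}$,
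$$\sum_{k\ge k_0}\delta_k^{3/2}\,\#P_{k+1}\le K\sum_{k\ge k_0}(k+1)\,\delta_k^{1/8}<\infty.$$
Consequently
$$\nu_1(A):=8\sum_{k\ge k_0}\delta_k^{3/2}\,\#(A\cap P_{k+1})$$
defines a finite measure. Put
$$Q:=P_{k_0},\qquad\theta_k:=\prod_{j\ge k}(1-\varepsilon_j),\qquad\varepsilon:=1-\theta_{k_0}\in\,]0,\eta].$$

**Step 2. Construction of the selection.** Let $[a,b[$ be a cell of $Q$, let $s\in[a,b[$, and let $x\in C(s)\cap r\mathbb B$. For $t\in[s,b[$ put
$$\pi_k(t):=\max\big(\{s\}\cup(P_k\cap[s,t])\big).$$
Then $s=\pi_{k_0}(t)\le\pi_k(t)\le\pi_{k+1}(t)\le t$. The interval $]\pi_k(t),t]$ does not meet $P_k$, so
$$\sigma_{\varepsilon_k}(]\pi_k(t),t])\le\delta_k.\tag{4.4}$$

Define
$$v_{k_0}(t):=x-z(s),\qquad v_{k+1}(t):=\operatorname{proj}_{D(\pi_{k+1}(t))}\big((1-\varepsilon_k)v_k(t)\big),$$
and $\zeta_k(t):=v_{k+1}(t)-(1-\varepsilon_k)v_k(t)$. We have $v_k(t)\in D(\pi_k(t))$. Also $\|v_k(t)\|\le R$, because all the sets $D(\cdot)$ contain $0$. We claim that
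$$\|v_k(t)+z(\pi_k(t))\|\le\rho\quad\text{and}\quad\|\zeta_k(t)\|\le\delta_k.\tag{4.5}$$

Suppose the second inequality holds for the indices $k_0\le j<k$. Then $\|v_{j+1}(t)-v_j(t)\|\le R\varepsilon_j+\delta_j$ for these indices. By (4.4) at the index $k_0$, we also have $\|z(\pi_k(t))-z(s)\|\le\delta_{k_0}$. So (4.3) gives the first inequality at the index $k$. The second one then follows from (4.1) and (4.4). This proves the claim by induction.

In particular, $v_k(t)$ converges to some $v(t)$. By (4.1), (4.4) and (4.5), $d((1-\varepsilon_k)v_k(t),D(t))\le\delta_k$, so $v(t)\in D(t)$. Thus $w:=v+z$ is a selection of $C$ on $[s,b[$.

Since $\theta_{k+1}v_{k+1}-\theta_kv_k=\theta_{k+1}\zeta_k$ and $\theta_k\to1$,
$$v(t)=(1-\varepsilon)(x-z(s))+\sum_{k\ge k_0}\theta_{k+1}\zeta_k(t).\tag{4.6}$$
All the $\zeta_k(s)$ vanish, so $w(s)=(1-\varepsilon)x+\varepsilon z(s)$.

**Step 3. Estimate of the increments.** Let $s\le t<t'<b$. If $]t,t']$ does not meet $P_{k+1}$, then $\pi_j(t)=\pi_j(t')$ for $j\le k+1$, and hence $\zeta_k(t)=\zeta_k(t')$. If this happens for every $k$, then $v(t)=v(t')$.

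Otherwise, let $l\ge k_0$ be the first index such that $]t,t']$ meets $P_{l+1}$. By (4.5) and (4.6),
$$\|v(t')-v(t)\|\le2\sum_{k\ge l}\delta_k\le4\delta_l\le\nu_1(]t,t'])^{2/3}.$$
So (4.2) holds with $\nu_2=|dz|$. ∎

The second situation relies on the following finiteness principle.

**Theorem (Fefferman and Shvartsman [6, Theorem 1.2])** *For each integer $m\ge1$ there is a constant $\gamma(m)$ with the following property. Let $F$ assign to each point of a pseudometric space a nonempty compact convex subset of a Banach space, of dimension at most $m$. If the restriction of $F$ to every set of at most $2^{m+1}$ points has a $1$-Lipschitz selection, then $F$ has a $\gamma(m)$-Lipschitz selection.*

**Proposition 4.2** *Assume (1.3), and assume that for some $m\ge1$ each $C(t)$ lies in an affine subspace of dimension at most $m$. Then (S) holds.*

**Proof.** Put $n:=2^{m+1}$, and choose $\alpha>0$ with $n\alpha\le\eta$ and $r+(nR+2)\alpha\le\rho$. Put $\varepsilon:=1-(1-\alpha)^n\le\eta$. Let $Q$ be a partition with $\sigma_\alpha(]a,b[)\le\alpha$ for each cell.

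Fix a cell $[a,b[$, a point $s\in[a,b[$ and $x\in C(s)\cap r\mathbb B$. Give $[s,b[$ the pseudometric for which the distance between $t\le t'$ is $\sigma_\alpha(]t,t'])$. Define
$$F(s):=\{(1-\varepsilon)(x-z(s))\},\qquad F(t):=D(t)\cap R\mathbb B\quad(s<t<b).$$
These sets are nonempty, compact, convex and of dimension at most $m$.

Let $s=t_0<t_1<\dots<t_k<b$ with $k\le n$. Put $v_0=x-z(s)$ and $v_{i+1}=\operatorname{proj}_{D(t_{i+1})}((1-\alpha)v_i)$. Then $\|v_i\|\le R$. Induction with (4.1) gives
$$\|v_i+z(t_i)\|\le r+iR\alpha+2\sigma_\alpha(]s,t_i])\le\rho,\qquad\|v_{i+1}-(1-\alpha)v_i\|\le\sigma_\alpha(]t_i,t_{i+1}]).$$
Hence $t_i\mapsto(1-\alpha)^{n-i}v_i$ is a $1$-Lipschitz selection of $F$ on $\{t_0,\dots,t_k\}$.

Every set of at most $n$ points is contained in a set of this form. So $F$ has a $\gamma(m)$-Lipschitz selection $v$ on $[s,b[$. The mapping $w=v+z$ has the required initial value, and it satisfies (4.2) with $\nu_1=0$ and $\nu_2=(\gamma(m)+1)\sigma_\alpha$. ∎

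The third situation is a one-sided, truncated form of the approximation assumption of Fukao and Kenmochi [7].

**Proposition 4.3** *Assume that for each $\varepsilon\in\,]0,1[$ there is $E_\varepsilon:I\rightrightarrows H$, with nonempty closed convex values, such that for all $s\le t$ in $I$*
$$C_{\rho,\varepsilon}(t)\subset E_\varepsilon(t)\subset C(t),\qquad\operatorname{exc}_\rho\big(E_\varepsilon(s),E_\varepsilon(t)\big)\le\mu_\varepsilon(]s,t]).\tag{4.7}$$
*Then (S) holds, with selections $w$ of bounded variation.*

**Proof.** Choose $\varepsilon\in\,]0,\eta]$ with $r+(R+1)\varepsilon\le\rho$, and a partition $Q$ with $\mu_\varepsilon(]a,b[)\le\varepsilon$ for each cell. Apply Lemma 2.3 to $E_\varepsilon$ and to the point $(1-\varepsilon)x+\varepsilon z(s)$, whose norm is at most $r+R\varepsilon$. ∎

We can now prove the main theorem.

**Theorem 4.1** *Let $C:I\rightrightarrows H$ have nonempty closed convex values and a center $z$, and let $u_0\in C(T_0)$. Let $\rho_0$ be a real number such that $\|u_P\|_\infty\le\rho_0$ for every partition $P$; by (2.4) one may always take*
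$$\rho_0=\|u_0-z(T_0)\|+V_1(z)+\|z\|_\infty.$$
*Assume that there are an extended real $\rho>\rho_0$ and positive Radon measures $\mu_\varepsilon$, $0<\varepsilon<1$, such that*
$$\operatorname{exc}\big(C_{\rho,\varepsilon}(s),C(t)\big)\le\mu_\varepsilon(]s,t])\quad\text{for all }s\le t\text{ in }I.$$
*Assume also one of the following conditions:*

*(a) $\mu_\varepsilon(I)\le M(\varepsilon)$ for a non-increasing function $M$ with $\int_0^1\log\log(e+M(\varepsilon))\,d\varepsilon<\infty$;*

*(b) $\sup_{t\in I}\dim C(t)<\infty$;*

*(c) there are set-valued mappings $E_\varepsilon$, with nonempty closed convex values, satisfying (4.7).*

*Then (1.1) has one and only one variational solution $u$, and $u_P\to u$ uniformly on $I$. Moreover $\|u\|_\infty\le\rho_0$, and for $s<t$ in $I$*
$$V_1(u;s,t)\le\liminf_{\varepsilon\downarrow0}\mu_\varepsilon(]s,t]),\qquad\|u(t)-u(t^-)\|\le\liminf_{\varepsilon\downarrow0}\mu_\varepsilon(\{t\}).\tag{4.8}$$
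*If $u$ has bounded variation, in particular if $\liminf_{\varepsilon\downarrow0}\mu_\varepsilon(I)<\infty$, then it is the unique BV solution. Otherwise there is no BV solution.*

**Proof.** Property (S) holds by Propositions 4.1–4.3. In Steps 1, 2 and 5 we use the notation of Section 3 with $r=\rho_0$.

**Step 1. Bound on the 2-variation.** Let $Q_*:=Q(\rho_0,1/2)$, let $P\supset Q_*$, and let $s_0<\dots<s_n$ be points of $P$. Consider the sum $\sum_i\|u_P(s_i)-u_P(s_{i-1})\|^2$.

At most $\#Q_*$ of the intervals $]s_{i-1},s_i]$ meet $Q_*$, and each of them contributes at most $4\rho_0^2$. For every other index, $[s_{i-1},s_i]$ lies in a cell of $Q_*$. Apply Lemma 3.1 to these intervals, with $y=u_P$ and the points $u_P(s_{i-1})\in C(s_{i-1})$. Since only points of $P$ are needed to compute $V_2(u_P)$, we obtain
$$V_2(u_P)^2\le4\rho_0^2\,\#Q_*+\Gamma+2cV_2(u_P).$$
As $V_2(u_P)$ is finite, there is a constant $V$ such that $V_2(u_P)\le V$ for all $P\supset Q_*$.

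**Step 2. Uniform convergence.** Let $\eta\in\,]0,1/2]$, and let $P$ and $P'$ contain $Q_*\cup Q(\rho_0,\eta)$. Propositions 3.1 and 3.3 give
$$\|u_P-u_{P'}\|_\infty^2\le8\eta(\Gamma+2cV).$$
So the net $(u_P)$ converges uniformly to a mapping $u$. This mapping is right-continuous, and $u(T_0)=u_0$, $\|u\|_\infty\le\rho_0$, $V_2(u)\le V$.

**Step 3. The limit is a variational solution.** Fix $t>T_0$. For all $P$ containing $t$ we have $u_P(t)=\operatorname{proj}_{C(t)}(u_P(t^-))$. Uniform convergence gives (2.6).

Let $w$ and $q$ be as in Definition 2.2, and choose $p>2$ with $1/p+1/q>1$. By (2.2) and Step 1, $V_p(u_P-u)\to0$. By (2.3),
$$\int_{]s,t]}\langle w,du_P\rangle\longrightarrow\int_{]s,t]}\langle w,du\rangle.$$
Thus (2.5) passes from $u_P$ to $u$.

**Step 4. Uniqueness.** Let $\tilde u$ be any variational solution of (1.1), and put
$$t^*:=\sup\{t\in I:\tilde u=u\text{ on }[T_0,t]\}.$$
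By (2.6) and the initial condition, $\tilde u(t^*)=u(t^*)$. Suppose $t^*<T$, and fix $r\in\,]\rho_0,\rho[$. By right continuity, both solutions stay in $r\mathbb B$ on some $[T_0,T']$ with $T'>t^*$. Proposition 3.3 shows that they agree there, which is a contradiction.

**Step 5. The remaining assertions.** By (1.3), for consecutive points of a partition $P$,
$$\|u_P(t_j)-u_P(t_{j-1})\|=d\big(u_P(t_{j-1}),C(t_j)\big)\le\varepsilon R+\mu_\varepsilon(]t_{j-1},t_j]).$$
Let $P$ contain $s$ and $t$. Sum over $t_j\in\,]s,t]$, and let $\varepsilon\downarrow0$ with $P$ fixed. This gives the first inequality of (4.8) for $u_P$, and hence for $u$.

Likewise $d(u(s),C(t))\le\varepsilon R+\mu_\varepsilon(]s,t])$. Letting $s\uparrow t$ and using (2.6), and then letting $\varepsilon\downarrow0$, gives the second inequality.

The assertions on BV solutions follow from Propositions 3.1 and 3.2. ∎

**Corollary 4.1 (Thibault [20, Theorem 4.1])** *Assume (1.2), and assume that $\|u_P\|_\infty\le\rho_0<\rho$ for all $P$. Then (1.1) has a unique BV solution. It satisfies $\|u\|_\infty\le\rho_0$ and $\|u(t)-u(s)\|\le\mu(]s,t])$ for $s\le t$.*

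**Proof.** The bound on the $u_P$ implies $d(0,C(t))\le\rho_0$ for all $t$. By Proposition 2.1, Theorem 4.1(a) applies with $\mu_\varepsilon=\mu$ and $M$ constant. ∎

When (1.2) is available for every radius, neither the bound on iterated projections nor the bounded variation of $t\mapsto\operatorname{proj}_{C(t)}(a)$ required in [20, Theorem 4.2] has to be assumed. For absolutely continuous data, conditions imposed on each ball separately go back to Kenmochi [11].

**Corollary 4.2** *Assume that for each real $\rho>0$, (1.2) holds with some positive Radon measure depending on $\rho$. Then (1.1) has a unique BV solution for every $u_0\in C(T_0)$.*

**Proof.** Applying (1.2) with $s=T_0$ and $\rho>\|u_0\|$ shows that $\sup_td(0,C(t))<\infty$. Proposition 2.1, with a larger radius, then provides a center $z$. Take a real $\rho$ greater than the right side of (2.4), and apply Corollary 4.1. ∎

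**Remark 4.1** The known theorem for convex sets containing a fixed ball (see [14, 22]) is also a case of Theorem 4.1. Suppose that $z_0+\alpha\mathbb B\subset C(t)$ for all $t$, with $\alpha>0$. Suppose also that, for some real $\rho>\|u_0-z_0\|+\|z_0\|$, the excess $\operatorname{exc}_\rho(C(s),C(t))$ tends to $0$ uniformly as $t-s\downarrow0$.

Take $z\equiv z_0$, and a partition on whose cells this excess is at most $\varepsilon\alpha$. Put $E_\varepsilon(t)=\bigcap_{t\le\tau<b}C(\tau)$ on each cell $[a,b[$, and $E_\varepsilon(T)=C(T)$. Then (1.3) and (4.7) hold if $\mu_\varepsilon$ gives the mass $\rho+\|z_0\|$ to each point of the partition. The solution has bounded variation because, by (2.1),
$$2\alpha\|u_P(t_j)-u_P(t_{j-1})\|\le\|u_P(t_{j-1})-z_0\|^2-\|u_P(t_j)-z_0\|^2.$$

## 5 Optimality of the existence theorem

In this section $I=[0,1]$. Condition (1.3) is used with $z\equiv0$ and $\rho=+\infty$.

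### 5.1 A family of moving sets

The construction depends on three data:

- a sequence $(a_l)_{l\ge1}$ of integer powers of $1/2$, with $a_1\le1/16$ and $a_{l+1}\le a_l/2$, so that $\sum_la_l\le1/8$;
- an infinite set $L\subset\mathbb N$;
- numbers $\gamma_l\in\,]0,1]$, $l\in L$, such that $\sum_{l\in L}\gamma_l=\infty$ and $\omega_l:=a_l/\gamma_l\to0$.

For $n\ge1$ put $J_n:=[2^{-n},2^{1-n}]$ and
$$\alpha_n:=\sum_{j=1}^n\frac1j,\qquad b_n:=(\cos\alpha_n,\sin\alpha_n),\qquad b_n^\perp:=(-\sin\alpha_n,\cos\alpha_n).$$
Every unit vector of $\mathbb R^2$ is a cluster point of $(b_n)$.

Let $\varphi$ be the continuous $1$-periodic function which equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\frac34]$, and is affine on the other two quarters. Define $g_l:I\to\mathbb R^2$ by
$$g_l(t):=\begin{cases}0&\text{if }t\le a_{l+1},\\ a_l\,\varphi(t/a_{l+1})\,b_n&\text{if }t\in J_n\text{ and }2^{-n}\ge a_{l+1}.\end{cases}$$
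Each $g_l$ vanishes at the ends of every $J_n$ and is parallel to $b_n$ on $J_n$. It is bounded by $a_l$ and is Lipschitz with constant $4a_l/a_{l+1}$.

Let $H=\mathbb R^2\times\ell^2(L)$, and let $(e_l)$ be the canonical basis of $\ell^2(L)$. Put
$$A(t)\xi:=\big(\langle g_l(t),\xi\rangle\big)_{l\in L},\qquad K:=\Big\{y\in\ell^2(L):\sum_{l\in L}\frac{|y_l|}{\omega_l}\le1\Big\},$$
$$C(t):=\{(\xi,y)\in H:\|\xi\|\le1,\ y-A(t)\xi\in K\}.\tag{5.1}$$
We have $\|A(t)\|\le1/8$, and $K$ is compact because $\omega_l\to0$. So the sets $C(t)$ are compact, convex, symmetric and uniformly bounded. We take $u_0:=(\xi_0,0)$ with $\xi_0:=(\frac12,0)$.

**Lemma 5.1** *For all $\varepsilon\in\,]0,1[$ and $s\ne t$ in $I$,*
$$\operatorname{exc}\big((1-\varepsilon)C(s),C(t)\big)\le4\Big(1+\sum_{l\in L,\ 10\gamma_l>\varepsilon}\frac{a_l}{a_{l+1}}\Big)|t-s|.$$

**Proof.** Let $h=|t-s|$, $(\xi,y)\in C(s)$ and $\zeta=A(t)\xi-A(s)\xi$. Then $|\zeta_l|\le a_l\min\{2,4h/a_{l+1}\}$.

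Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ keeps the coordinates for which $10\gamma_l>\varepsilon$ or $a_l\le h$. Since $\sum_{a_l\le h}2a_l\le4h$, the norm of $\zeta'$ is at most the right side of the asserted inequality.

The remaining indices satisfy $10\gamma_l\le\varepsilon$ and $a_l>h$. At most one of them has $a_{l+1}\le h$, and $\sum_{a_{l+1}>h}h/a_{l+1}\le2$. Hence
$$\sum_l\frac{|\zeta''_l|}{\omega_l}\le\frac\varepsilon{10}(2+8)=\varepsilon.$$
It follows that
$$y+\zeta'-A(t)\xi=y-A(s)\xi-\zeta''\in(1+\varepsilon)K.$$
Therefore $(1-\varepsilon)(\xi,y+\zeta')\in C(t)$, which proves the lemma. ∎

The next lemma says that a trajectory must oscillate in many coordinates $y_l$, unless $\langle\xi,b_n\rangle$ becomes small.

**Lemma 5.2** *Let $(\xi,y):J_n\to H$ be bounded and right-continuous, and put*
$$f_l:=y_l-\langle g_l,\xi\rangle,\qquad W_l:=\min\{V_1(y_l),\,a_{l+1}^{-1/2}V_2(y_l)\},\qquad m:=\inf_{J_n}|\langle\xi,b_n\rangle|.$$
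*Let $F$ be a finite subset of $\{l\in L:a_{l+1}\le2^{-n}\}$ such that $\sum_{l\in F}|f_l|/\omega_l\le2$ on $J_n$. Then*
$$2^{-n}m\sum_{l\in F}\gamma_l\le4+\sum_{l\in F}\frac{a_{l+1}}{a_l}W_l.\tag{5.2}$$

**Proof.** Fix $l\in F$. The interval $J_n$ consists of $2^{-n}/a_{l+1}$ periods $[ka_{l+1},(k+1)a_{l+1}]$. For $0\le\tau\le a_{l+1}/4$, put $t_k=ka_{l+1}+\tau$ and $t'_k=t_k+a_{l+1}/2$. Then $g_l(t_k)=0$ and $g_l(t'_k)=a_lb_n$, so
$$a_lm\le|f_l(t_k)|+|f_l(t'_k)|+|y_l(t'_k)-y_l(t_k)|.$$
The sum over $k$ of the last terms is at most $W_l$, by the Cauchy–Schwarz inequality. Summing over $k$ and integrating in $\tau$, we get
$$\tfrac14\,2^{-n}a_lm\le\int_{J_n}|f_l|\,d\lambda+\tfrac14\,a_{l+1}W_l.$$
Multiply by $4/\omega_l$, use $\omega_l\ge a_l$, and sum over $l\in F$. Since $\lambda(J_n)\le1/2$, this gives (5.2). ∎

**Corollary 5.1** *Let $w=(\xi,y)$ be a right-continuous selection of (5.1) on $[0,\tau]$, with $\tau>0$. Then $\xi(0)=0$ in each of the following cases:*

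*(i) $V_1(w)<\infty$ and $\sum_la_{l+1}/a_l<\infty$;*

*(ii) $V_2(w)<\infty$ and $\sum_la_{l+1}^{1/2}/a_l<\infty$.*

**Proof.** On each $J_n\subset[0,\tau]$, the right side of (5.2) is bounded independently of $F$. Since $\sum_{l\in L}\gamma_l=\infty$, we get $\inf_{J_n}|\langle\xi,b_n\rangle|=0$. Right continuity at $0$ gives $\langle\xi(0),b_n\rangle\to0$, so $\xi(0)=0$. ∎

### 5.2 Necessity of the log-log condition

**Theorem 5.1** *Let $H$ be infinite-dimensional, and let $M:\,]0,1[\,\to[1,+\infty[$ be non-increasing with*
$$\int_0^1\log\log(e+M(\varepsilon))\,d\varepsilon=+\infty.$$
*Then there are a Hausdorff-continuous $C:[0,1]\rightrightarrows H$, with compact convex symmetric values, and a point $u_0\in C(0)$ such that:*

*(i) $\operatorname{exc}((1-\varepsilon)C(s),C(t))\le M(\varepsilon)|t-s|$ for all $s,t\in[0,1]$ and $\varepsilon\in\,]0,1[$;*

*(ii) the sweeping process (1.1) has no variational solution, and hence no BV solution;*

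*(iii) the net $(u_P(1))_P$ does not converge, even weakly.*

**Proof.** It suffices to work in a separable infinite-dimensional closed subspace of $H$. We use (5.1) with
$$a_l:=2^{-4^l},\qquad\gamma_l:=\tfrac1{10}\,\lambda\big(\{\varepsilon:M(\varepsilon)\ge1/a_{l+1}\}\big),\qquad L:=\{l:\gamma_l\ge2^{-l}\}.$$
When $M(\varepsilon)\ge2$, the number of $l\ge1$ with $M(\varepsilon)\ge1/a_{l+1}$ is at least $\log_4\log_2M(\varepsilon)-2$. Integration gives $\sum_l\gamma_l=\infty$, and hence $\sum_{l\in L}\gamma_l=\infty$. Also $\omega_l\le2^la_l\to0$ along $L$. So these data are admissible.

**Step 1. Proof of (i) and (ii).** If $10\gamma_l>\varepsilon$, the monotonicity of $M$ gives $1/a_{l+1}\le M(\varepsilon)$. The constant in Lemma 5.1 is therefore at most $4(1+M(\varepsilon)/8)\le5M(\varepsilon)$. Dividing $C$ and $u_0$ by $5$ gives (i). This does not affect (ii) or (iii), so we continue with the unscaled sets.

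Hausdorff continuity follows from this estimate, since the sets are uniformly bounded. As $a_{l+1}=a_l^4$ and $\xi_0\neq0$, assertion (ii) follows from Corollary 5.1(ii) and Proposition 3.1.

**Step 2. The algorithm on $J_n$.** Write $u_P=(\xi_P,y_P)$, and let $\Pi_n$ be the orthogonal projection of $\mathbb R^2$ onto $\mathbb Rb_n^\perp$. Fix $n$, and consider partitions $P$ containing both ends of $J_n$. Let $h$ be the mesh of $P$ in $J_n$. We claim that, uniformly in such $P$,
$$\xi_P(2^{1-n})-\Pi_n\xi_P(2^{-n})\longrightarrow0\quad\text{as }h\to0.\tag{5.3}$$

Put $u_j=u_P(t_j)$. Since $0\in C(t)$ for all $t$, we have $\|u_j\|\le1/2$. For $t_j\in J_n$, the two points $u_j\pm\frac12(b_n^\perp,0)$ therefore belong to $C(t_j)$. By (2.1), $\langle\xi_P,b_n^\perp\rangle$ is constant on $J_n$. It remains to show that $\langle\xi_P(2^{1-n}),b_n\rangle\to0$.

The points $(0,\pm\omega_le_l)$ belong to every $C(t)$. By (2.1),
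$$\|u_{j-1}\|^2-\|u_j\|^2\ge2\langle u_{j-1}-u_j,u_j\rangle\ge2\omega_l\,|y_{P,l}(t_j)-y_{P,l}(t_{j-1})|.$$
Hence $V_1(y_{P,l})\le1/\omega_l\le1/a_l$.

Fix a finite set $F\subset\{l\in L:a_{l+1}\le2^{-n}\}$. For $t\in J_n$ we have $u_P(t)\in C(t_j)$ for some $t_j\in J_n$ with $|t-t_j|\le h$. The functions $f_l$ associated with $u_P$ thus satisfy
$$\sum_{l\in F}\frac{|f_l(t)|}{\omega_l}\le1+4h\sum_{l\in F}\frac1{a_{l+1}}\le2$$
once $h$ is small enough, depending only on $F$. Lemma 5.2 then gives
$$m_P:=\inf_{J_n}|\langle\xi_P,b_n\rangle|\le\frac{5\cdot2^n}{\sum_{l\in F}\gamma_l}.$$
Since $F$ is arbitrary, $m_P\to0$ as $h\to0$, uniformly in $P$.

To pass from this infimum to the end of $J_n$, consider
$$Z_n:=\{\xi\in\mathbb Rb_n^\perp:\|\xi\|\le1\}\times K.$$
This set lies in $C(t)$ for every $t\in J_n$, so $d(u_P(\cdot),Z_n)$ is non-increasing on $J_n$. If $(\xi,y)\in C(t)$ with $t\in J_n$, then $(\Pi_n\xi,y-A(t)\xi)\in Z_n$ and $\|A(t)\xi\|\le|\langle\xi,b_n\rangle|$. Hence
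$$|\langle\xi,b_n\rangle|\le d\big((\xi,y),Z_n\big)\le2|\langle\xi,b_n\rangle|.$$
It follows that $|\langle\xi_P(2^{1-n}),b_n\rangle|\le2m_P$, and (5.3) is proved.

**Step 3. Proof of (iii).** Let $P_0$ be any partition, and let $n$ be so large that $P_0$ does not meet $]0,2^{-n}[$. Consider refinements $P$ of $P_0$ which do not meet $]0,2^{-n}[$ and which contain the ends of $J_1,\dots,J_n$. Since $C(2^{-n})=C(0)$, we have $u_P(2^{-n})=u_0$.

Let the mesh of $P$ in $[2^{-n},1]$ tend to $0$. By (5.3), applied to $J_n,\dots,J_1$, the point $\xi_P(1)$ tends to
$$\Pi_1\cdots\Pi_n\xi_0=-\tfrac12\sin\alpha_n\Big(\prod_{j=2}^n\cos\frac1j\Big)b_1^\perp.$$
As $n\to\infty$, the product tends to some $\kappa>0$, and $\sin\alpha_n$ clusters at both $1$ and $-1$. Since $P_0$ is arbitrary, both $\frac\kappa2b_1^\perp$ and $-\frac\kappa2b_1^\perp$ are cluster points of the net $(\xi_P(1))_P$. ∎

### 5.3 Irregularity allowed by the theorem

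The same family shows that case (a) of Theorem 4.1 lies outside the settings of bounded truncated retraction, interior conditions and regular approximation.

**Proposition 5.1** *There are $C:[0,1]\rightrightarrows\ell^2$, with compact convex values, and $u_0\in C(0)$ which satisfy the assumptions of Theorem 4.1(a), and for which:*

*(i) for all $\rho>0$ and $p\ge1$, the sums $\sum_j\operatorname{exc}_\rho(C(t_{j-1}),C(t_j))^p$ are unbounded over the partitions of $[0,1]$;*

*(ii) no right-continuous selection of bounded variation, on any interval $[0,\tau]$ with $\tau>0$, starts at distance less than $1/2$ from $u_0$;*

*(iii) condition (c) of Theorem 4.1 fails for every center, every $\rho>\|u_0\|$ and every choice of the measures $\mu_\varepsilon$.*

**Proof.** Use (5.1) with $L=\mathbb N$, $\gamma_l=1/l$ and $a_l=2^{-n_l}$, where $n_1=4$ and
$$n_{l+1}=\begin{cases}(l+1)n_l&\text{if }l\in\{1,2,4,8,\dots\},\\ n_l+l&\text{otherwise.}\end{cases}$$
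Then $a_{l+1}/a_l\le2^{-l}$ and $\omega_l=la_l\to0$. Also $n_{2^{k+1}}\le4^{k+1}n_{2^k}$, so $\log n_l=O(\log^2l)$ as $l\to\infty$.

By Lemma 5.1, (1.3) holds with $\mu_\varepsilon=M(\varepsilon)\lambda$, where $M(\varepsilon)=4+1/a_{\lceil10/\varepsilon\rceil}$. This function is non-increasing, and
$$\log\log(e+M(\varepsilon))=O\big(\log^2(10/\varepsilon)\big).$$
So (a) holds.

For (i) we may assume $\rho\le1$. Let $s=(k+\frac12)a_{l+1}$ and $t=(k+1)a_{l+1}$, with $1\le k<1/a_{l+1}$. Put $\xi=\rho b_n/2$, where $s\in J_n$. For large $l$, the point $(\xi,A(s)\xi+\omega_le_l)$ belongs to $C(s)\cap\rho\mathbb B$. Its coordinate $y_l$ equals $\omega_l+\rho a_l/2$, while $|y_l|\le\omega_l$ on $C(t)$. Hence one of the sums in (i) is at least
$$(a_{l+1}^{-1}-1)(\rho a_l/2)^p.$$
This tends to infinity when $l$ runs through the powers of $2$, since then $a_{l+1}=a_l^{l+1}$.

Assertion (ii) follows from Corollary 5.1(i). That corollary also shows that the $\xi$-component of $z(0)$ vanishes for every center $z$. If (c) held, Proposition 4.3 would give a selection of bounded variation whose initial $\xi$-component is $(1-\varepsilon)\xi_0\ne0$. This is impossible, which proves (iii). ∎

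Finally, the regularity of the solution in Theorem 4.1 cannot be improved in the scale of $q$-variations.

**Proposition 5.2** *Let $H=\ell^2$.*

*(i) For every unbounded non-increasing $M:\,]0,1[\,\to[1,+\infty[$, there are data satisfying the assumptions of Theorem 4.1(a), with $\mu_\varepsilon(I)\le M(\varepsilon)$, whose solution does not have bounded variation.*

*(ii) There are data satisfying the assumptions of Theorem 4.1(a) whose solution has $V_q(u)=\infty$ for every $q<2$.*

**Proof.** Take a positive sequence $(h_n)\in\ell^2$ and numbers $\eta_n\in\,]0,1[$ tending to $0$. Put $s_n=1-2^{-n}$. Let $f_n(t)=h_n$ for $t<s_n$, and $f_n(t)=(1-\eta_n)h_n$ for $t\ge s_n$. Define
$$C(t):=\{x\in\ell^2:|x_n|\le f_n(t)\text{ for all }n\},\qquad u_0:=(h_n)_n.$$
Condition (1.3) holds for the measure $\mu_\varepsilon$ which gives the mass $\eta_nh_n$ to each point $s_n$ with $\eta_n>\varepsilon$. We have $u_P(t)=(f_n(t))_n$ for $t\in P$. So, whenever Theorem 4.1 applies, the solution is $u=(f_n)_n$, and
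$$V_q(u)^q\ge\sum_n(\eta_nh_n)^q.$$

For (i), choose a decreasing sequence $(\beta_k)$ with $0<\beta_k\le2^{-k}$ and $M(\beta_k)\ge k$. Split $\mathbb N$ into consecutive blocks of lengths $N_k\ge2^k/\beta_k^2$. On the $k$-th block put $\eta_n=\beta_k$ and $h_n=1/(N_k\beta_k)$. Then $(h_n)\in\ell^2$ and $\sum_n\eta_nh_n=\infty$, while
$$\mu_\varepsilon(I)=\#\{k:\beta_k>\varepsilon\}\le\min\{M(\varepsilon),\log_2(1/\varepsilon)\}.$$

For (ii), take $\eta_n=1/\log(n+2)$ and $h_n=\eta_n/\sqrt n$. Then $\mu_\varepsilon(I)\le e^{1/\varepsilon}$, so (a) holds. For every $q<2$ the series $\sum_n(\eta_nh_n)^q$ diverges. ∎

**Conclusion.** For a convex moving set with a center, the retraction has to be controlled only along the homothetic truncations of a sufficiently large ball. Bounded control gives Thibault's BV solution. In infinite dimension, (1.4) is the exact condition on a non-increasing majorant $M\ge1$ which guarantees that the catching-up algorithm converges to a unique variational solution. For sets of uniformly bounded dimension, no growth condition is needed. Convexity is used both in the homothety and in the nonexpansiveness of the projections, and prox-regular sets are not treated here.
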